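# A sharp trade-off between tracking and online learning for underactuated vehicles on periodic trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking bounds in learning-based control are often proportional to the largest model error on the operating domain, which online data are expected to reduce. However, a vehicle that tracks well collects data only near its reference. We quantify this conflict for noisy samples of a force in the reproducing kernel Hilbert space of the squared exponential kernel. Suppose that after $N$ samples the tracking error is at most $e^{-(\log N)^a}$ and the certified model error is at most $e^{-(\log N)^b}$, where $a,b\in(0,1)$. We prove that $b+(1-\sigma/6)a\le1$ for every periodic reference of Gevrey order $\sigma\in[1,6]$, every controller, and every oracle whose error bound is valid under all sampling rules. Conversely, each pair with strict inequality is attained on a dense set of such references by a Gaussian process oracle and dithered backstepping. The converse assumes nonvanishing thrust, known rotational dynamics, a suitable finite initial data set and a small initial error. The critical exponent for a common bound on both errors is therefore $6/(12-\sigma)$, which is $6/11$ for analytic references.

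## I. Introduction

Aerial and underwater vehicles are exposed to forces that are hard to model, so it is attractive to learn these forces during operation. Beckers, Colombo, Hirche and Pappas [1] combine backstepping with a learning oracle, such as a Gaussian process (GP). Their ultimate bound on the tracking error is a multiple of the oracle's error bound, maximized over the operating domain. The oracle is trained on data from the controlled vehicle, with the aim of improving the guarantee at each update.

However, a bound of this form limits its own improvement. A small bound confines the vehicle to a thin tube around the reference, and the next bound must be extrapolated from that tube to the whole domain.

Lederer, Umlauft and Hirche [2] note that global bounds are dominated by poorly sampled regions, and they obtain vanishing tracking errors from local bounds. For finitely many parameters, diminishing excitation reconciles tracking with identification [3]. Shumaylov et al. [4] characterize when one trajectory determines an analytic vector field. Optimal noisy extrapolation of entire functions of one variable is studied in [5].

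The closest mathematical work concerns curves in $\mathbb C^n$. Coman, Levenberg and Poletsky [6] and Eroshkin [7] show that Gevrey curves of order below $n$ are pluripolar, whereas Diederich and Fornæss [8] construct a smooth curve that is not. Sharp polynomial inequalities on the exponential curve appear in [9]. These works do not give the rate at which a model can be certified from a shrinking tube.

The contribution of this article is to determine the best such rate, at the level of exponents, for the squared exponential kernel and periodic Gevrey references. Theorem 1 is a lower bound for all controllers and all oracles that are valid under every sampling rule. For $\sigma<6$ it excludes any common bound on the two errors that decays like a power of $N$. Theorem 2 matches it on specially constructed references, under the conditions listed in the abstract. The main new step is the construction of these references, together with a sharp extrapolation inequality for their tubes (Lemma 4).

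Section II gives the setting, Section III contains the results and proofs, and Section IV works out an example.

## II. Problem Setting

We consider the rigid body of [1], with unit mass and known rotational dynamics:

$$\ddot p=Reu+g+f(x),\qquad \dot R=R\check\omega,\qquad J\dot\omega=J\omega\times\omega+\tau .$$

Here $x=(p,\dot p)\in\mathbb R^6$, $R\in SO(3)$, $\check\omega$ is the cross-product matrix of $\omega$, and $e$ is the unit thrust direction. The constant force $g$ is known and $f$ is unknown. The inputs are the thrust $u$ and the torque $\tau$.

The reference $p_d$ is $2\pi$-periodic. The orbit $\Gamma$ of $x_d=(p_d,\dot p_d)$ lies in the interior of a compact set $\mathcal X\subset\mathbb R^6$. The reference has *Gevrey order* $\sigma$ if $|p_d^{(j)}|\le C^{j+1}j!^\sigma$ for all $j$. Order $1$ means real analytic.

We write $\Gamma(r)$ and $\Gamma_{\mathbb C}(r)$ for the real and complex points within distance $r$ of $\Gamma$ in the maximum norm. The supremum norm on a set $K$ is $\|\cdot\|_K$, and $\mathbb D$ is the unit disc. Positive constants $c,C$ may change from line to line.

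Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$. By [10, Sec. 4.4], its elements are

$$h(x)=e^{-|x|^2/2}G(x),\qquad G(z)=\sum_\alpha c_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \|h\|_{\mathcal H}^2=\sum_\alpha c_\alpha^2. \tag{1}$$

In particular, $|G(z)|\le\|h\|_{\mathcal H}e^{|z|^2/2}$ on $\mathbb C^6$.

**Assumption 1.** Each component of $f$ has $\mathcal H$-norm less than a known constant $B$. The training data are $x_i=x(t_i)$ and $y_i=f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\varsigma^2I_3)$ and $\varsigma>0$.

### A. Oracles and rates

A *sampling rule* generates $x_i$, and any other signal shown to the oracle, from $y_1,\dots,y_{i-1}$ and an independent random seed. For fixed $f$, every causal closed loop defines such a rule. An *oracle* maps the first $N$ samples to a model $\hat f_N$ and a number $\bar\rho_N$.

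**Assumption 2.** There is $\delta\in(1/2,1)$ such that, for every $f$ in Assumption 1 and every sampling rule,

$$\mathrm P\{\|f-\hat f_N\|_{\mathcal X}\le\bar\rho_N\text{ for all }N\}\ge\delta .$$

This is the usual guarantee of sequential GP regression [11], [12]. It treats the states as regression inputs, as [1] does. It excludes estimators that recover the force without noise by differentiating an exact state record.

A closed loop, possibly supplied with finitely many initial samples, *attains* $(a,b)\in(0,1)^2$ if, with probability at least $\delta$, for all large $N$,

$$\sup_{t\ge t_N}|x(t)-x_d(t)|\le e^{-(\log N)^a},\qquad \|f-\hat f_N\|_{\mathcal X}\le\bar\rho_N\le e^{-(\log N)^b}. \tag{2}$$

In [1], learning ends after finitely many updates. Condition (2) describes what can be guaranteed at every late stage when the updates continue.

## III. Limits of learning-based control

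We use one polynomial inequality repeatedly. Let $P$ have degree at most $k$, and let $Q\subset\mathbb R^6$ be the cube with center $x$ and half-side $r$. The Bernstein–Walsh inequality for an interval, applied in each variable, gives

$$|P(z)|\le(2\Lambda+1)^{6k}\|P\|_Q\qquad\text{for }z\in\mathbb C^6,\ |z-x|_\infty\le\Lambda r. \tag{3}$$

### A. Learning

The lower bound rests on a polynomial that is small wherever the vehicle can collect data. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$.

**Lemma 1.** Let $p_d$ have Gevrey order $\sigma$, let $a\in(0,1)$, and put $\gamma=1-(1-\sigma/6)a$. There are $C,i_0$ such that, for every large $N$, some real polynomial $P$ with $|P|_1=1$ and degree at most $k=\lceil C(\log N)^\gamma\rceil$ satisfies

$$|P|\le C^k/i\quad\text{on }\Gamma\big(e^{-(\log i)^a}\big),\qquad i_0\le i\le N.$$

If a nonzero polynomial vanishes on $\Gamma$, the same holds with $\gamma=1-a$.

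*Proof.* If a real polynomial $P_0\ne0$ vanishes on $\Gamma$, take $P=P_0^j/|P_0^j|_1$ with $j=\lceil(\log N)^{1-a}\rceil$. Since $|P_0^j|_1\ge\|P_0\|^j_{[-1,1]^6}$, we have $|P|\le C^je^{-j(\log i)^a}\le C^j/i$ on the $i$-th tube. This proves the last claim and covers constant references.

Now let $p_d$ be nonconstant. Gevrey regularity gives $\sum_n|\hat x_d(n)|e^{c|n|^{1/\sigma}}\le K$ for the Fourier coefficients. Fix a large $\ell$, and let $x_\ell$ be the Fourier partial sum of order $n_\ell=\lceil(\ell/c)^\sigma\rceil$. Then

$$|x_d-x_\ell|\le Ke^{-\ell},\qquad \sum_{|n|\le n_\ell}|\hat x_d(n)|e^{\ell|n|/n_\ell}\le K.$$

Put $r=(K+1)e^{-\ell}$. For $x\in\Gamma(e^{-\ell})$, the function $t\mapsto|x-x_\ell(t)|_\infty$ takes a value at most $r$ and a value greater than $r$. So it takes the value $r$. Hence $x=x_\ell(t)+v+w$, where $v$ is the center of one of the twelve faces of $[-r,r]^6$, and $w\in[-r,r]^5$ runs along that face.

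For each face, expand

$$P(x_\ell(t)+v+w)=\sum_{\alpha,n}c_{\alpha,n}w^\alpha e^{\mathrm int}.$$

The norm $\sum|c_{\alpha,n}|(K+1)^{|\alpha|}e^{\ell|n|/n_\ell}$ is submultiplicative, so it is at most $(2K+1)^k|P|_1$. Require that $c_{\alpha,n}=0$ whenever $|\alpha|<j$ and $|n|<jn_\ell$. Since $w$ has five coordinates, these are $O(j^6\ell^\sigma)$ homogeneous real linear conditions. Every remaining term is smaller than its weighted norm by a factor $e^{-j\ell}$. Thus

$$|P|\le(2K+1)^ke^{-j\ell}|P|_1\quad\text{on }\Gamma(e^{-\ell}).$$

Impose these conditions for all large powers of two $\ell\le(\log N)^a$, with $j=\lceil(2\ell)^{1/a}/\ell\rceil$. Their total number is $O((\log N)^{6\gamma})$. For suitable $C$ this is less than $\binom{k+6}{6}$, so a nonzero solution exists, and we normalize it. Finally, $e^{-j\ell}\le1/i$ whenever $\ell\le(\log i)^a<2\ell$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the periodic reference have Gevrey order $\sigma\in[1,6]$. If a closed loop attains $(a,b)$, even for a single $f$, then

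$$b+(1-\sigma/6)\,a\le1 .$$

If a nonzero polynomial vanishes on $\Gamma$, then $a+b\le1$.

*Proof.* We use Le Cam's two-point method. Suppose that $b>\gamma$, with $\gamma,k,P$ from Lemma 1, and put $h=e^{-|x|^2/2}P/k!$.

By (1), $\|h\|_{\mathcal H}\le k!^{-1/2}\to0$. So $\tilde f=f+(h,0,0)$ satisfies Assumption 1 for large $N$. Since $\mathcal X$ contains a cube, (3) and Cauchy's estimate give $1=|P|_1\le C^k\|P\|_{\mathcal X}$. Therefore

$$\|h\|_{\mathcal X}\ge e^{-Ck\log k}>2e^{-(\log N)^b}. \tag{4}$$

Choose $N_0\ge i_0$ such that, with probability greater than $1/2$, (2) holds for all $N\ge N_0$. Take the sampling rule that the closed loop defines for $f$. For $i\ge N_0$, replace any proposed point outside $\Gamma(e^{-(\log i)^a})$ by a fixed point of $\Gamma$. Apply this same rule to data from $f$ and from $\tilde f$, and consider the event

$$\|f-\hat f_N\|_{\mathcal X}\le\bar\rho_N\le e^{-(\log N)^b}.$$

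Under $f$, its probability exceeds $1/2$. Under $\tilde f$, it implies by (4) that the oracle's bound fails, so its probability is at most $1-\delta<1/2$.

By the chain rule, the Kullback–Leibler divergence between the two laws is

$$\frac1{2\varsigma^2}\,\mathrm E\sum_{i\le N}h(x_i)^2\le\frac1{2\varsigma^2}\Big(\frac{N_0}{k!}+\frac{C^{2k}}{k!^2}\sum_i i^{-2}\Big)\to0 .$$

This contradicts Pinsker's inequality. ∎

*Remark 1.* The proof allows the controller to know $f$. It also applies to any kernel whose Hilbert space contains $\mathcal H$ continuously, including the Matérn kernels.

### B. Informative references

We now construct references for which the count in Lemma 1 is sharp. They combine an analytic carrier, whose complex extension winds densely around small six-dimensional tori, with a Gevrey modulation of five amplitudes.

Fix a trigonometric polynomial $p_0:\mathbb R\to\mathbb R^3$. If $\sigma=1$, put $\lambda=0$. If $1<\sigma\le6$, fix any $0<\lambda<(\sigma-1)/5$. In both cases $\lambda<1$.

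On the strip $S=\{|\operatorname{Im}t|<1\}$, the function $\kappa(t)=(\cosh1-\cos t)^{-1/2}$ is holomorphic, with $|\arg\kappa|<\pi/4$ and $|\kappa'|\le|\kappa|^3$. For $j=1,\dots,6$, define

$$k_n=2^{n^3},\qquad \nu_{n,j}=8^{n^2}k_n^{j-1},\qquad \kappa_n=2^{-n^2-n}\kappa,\qquad \chi_n=1-(1-e^{-\kappa_n})^{n^4},$$

$$q_j(t)=\sum_{n\ge n_0}2e^{-n^6-\nu_{n,j}}\chi_n(t)\cos(\nu_{n,j}t).$$

The frequencies follow the classical Kronecker substitution. For $\epsilon>0$ and $\xi\in\mathbb D^5$, with $\xi_6=0$, put

$$\Pi(t,\xi)=p_0(t)e^{-\epsilon\kappa(t)}+\big(e^{\xi_j}q_j(t)+e^{\xi_{j+3}}q_{j+3}(t)\big)_{j=1,2,3},\qquad \Phi=(\Pi,\partial_t\Pi).$$

Let $d_n=4^{-n^2}$, and let $B_n$ be the half-disc $\{|s-d_n|<d_n/2,\ \operatorname{Im}s>0\}$.

**Lemma 2.** The map $\Phi$ is bounded and holomorphic on $S\times\mathbb D^5$, and Lipschitz in $\xi$. There are invertible matrices $L_n$, with $\|L_n\|\to0$ and $\|L_n^{-1}\|\le Ce^{n^6}$, such that on $B_n\times\mathbb D^5$

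$$L_n^{-1}\Phi(s-\mathrm i,\xi)=\big(e^{\xi_j+\mathrm i\nu_{n,j}s}\big)_{j=1}^6+O(e^{-n^4}). \tag{5}$$

*Proof.* On $S$ we have $|\chi_n|+|\chi_n'|\le e^{Cn^4-|\kappa_n|/2}$. So the $n$-th term of $q_j$ and its derivative are at most $e^{-n^6+Cn^4-|\kappa_n|/2}$. The term containing $p_0$ and its derivative are at most $Ce^{-\epsilon|\kappa|/2}$. This proves the first claim.

Let $t=s-\mathrm i$ with $s\in B_n$, so that $|\kappa|\asymp2^{n^2}$. The following estimates include first derivatives.

- For $n'<n$ we have $|\kappa_{n'}|\ge c2^n$. These terms and the term containing $p_0$ contribute $O(e^{-c2^n})$.
- The terms with $n'>n$ contribute $O(e^{-n^6-n^5})$.
- Since $|\kappa_n|\le C2^{-n}$, we have $|\chi_n-1|+|\chi_n'|\le e^{-n^5/2}$ for large $n$.

Moreover, $2e^{-\nu}\cos\nu t=e^{\mathrm i\nu s}+e^{-2\nu-\mathrm i\nu s}$, and the second term has modulus at most $e^{-\nu}$. Hence (5) holds for the matrix $L_n$ that maps $w$ to the point with coordinates

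$$p_j=e^{-n^6}(w_j+w_{j+3}),\qquad \dot p_j=\mathrm ie^{-n^6}(\nu_{n,j}w_j+\nu_{n,j+3}w_{j+3}).$$

Its three $2\times2$ blocks give the stated norm bounds. ∎

**Lemma 3.** There are a $2\pi$-periodic map $\xi:\mathbb R\to[0,1/2]^5$ of Gevrey order $\sigma$ and a compact set $\mathcal C\subset[0,1/2]$ with the following properties.

1. For every $\xi^0\in\mathcal C^5$, the set $\{t\in[0,1]:\xi(t)=\xi^0,\ \dot\xi(t)=0\}$ carries a probability measure $\mathfrak m$ with $\int\log^+|t-t'|^{-1}d\mathfrak m(t')\le C$ for all $t\in\mathbb C$. The constant does not depend on $\xi^0$.
2. For every small $\varrho>0$, the set $\mathcal C\cap[0,\varrho/4]$ carries a probability measure that gives each disc of radius $e^{-v}$, $v>0$, mass at most $C\log(1/\varrho)\,v^{-\lambda}$.

*Proof.* For $\sigma=1$, take $\xi=0$ and $\mathcal C=\{0\}$.

Otherwise, let $M$ be a large integer, $\mu=M^{1/\lambda}$ and $L=4M^5+1$. Then $\sigma_0=\log L/\log\mu<\sigma-1$. Divide $[0,1]$ into $L$ equal closed intervals and keep the even-numbered ones. Label these by the vectors in $\{0,\dots,M-1\}^5$, using each label twice. Repeat this inside every kept interval.

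Choose $\varphi:\mathbb R\to[0,M]^5$ of Gevrey order $\sigma-\sigma_0>1$, supported in $(0,1)$ and equal to the label near each kept interval of the first level. Let $\varphi_j$ consist of rescaled copies of $\varphi$ on the intervals of level $j-1$. Define

$$\xi=\sum_{j\ge1}e^{-\mu^j}\varphi_j,\qquad \mathcal C=\Big\{\sum_{j\ge1}l_je^{-\mu^j}:l_j\in\{0,\dots,M-1\}\Big\},$$

and extend $\xi$ periodically. It has Gevrey order $\sigma$, because

$$|\xi^{(q)}|\le C^{q+1}q!^{\sigma-\sigma_0}\sum_je^{-\mu^j}(\mu^j)^{\sigma_0q}\le C^{q+1}q!^\sigma .$$

A prescribed sequence of labels defines a Cantor set with two children per interval. On it, $\xi$ takes the corresponding value and every $\dot\varphi_j$ vanishes. Its natural measure gives mass $O(2^{-j})$ to each interval of length $L^{-j}$. This proves property 1.

For large $M$, we have $M\sum_{i>j}e^{-\mu^i}\le e^{-\mu^j}/2$ for all $j\ge0$. So points of $\mathcal C$ that differ within their first $j$ digits are at least $e^{-\mu^j}/2$ apart. Let $j_1$ be minimal with $e^{-\mu^{j_1}}\le\varrho/2$. Set the first $j_1$ digits to zero, and choose the others independently and uniformly. If $\mu^j\le v-2<\mu^{j+1}$, a disc of radius $e^{-v}$ has mass at most $M^{j_1-j}\le C\log(1/\varrho)v^{-\lambda}$. For $v<3$ the bound is trivial. ∎

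The reference is

$$p_d(t)=\Pi(t,\xi(t)). \tag{6}$$

It is real, periodic and of Gevrey order $\sigma$. It tends to $p_0$ in $C^4$ as $\epsilon\to0$ and $n_0\to\infty$. Thus these references are dense among the periodic $C^4$ references. Wherever $\dot\xi(t)=0$, we have $x_d(t)=\Phi(t,\xi(t))$.

We need two facts from potential theory. For a planar domain $D$ and $E\subset D$, let $-\vartheta_{E,D}$ be the supremum of the subharmonic functions $\phi\le0$ on $D$ with $\phi\le-1$ on $E$.

**(F1)** Let $D$ be a disc, half-disc or strip. If a probability measure with compact support in $E$ has bounded Green potential $U$, then $\vartheta_{E,D}\ge U/\sup U$. This is the maximum principle for $\phi+U/\sup U$ outside the support.

**(F2)** (Product property [13].) Let the sets $E_j\subset D_j$ be open. If $\phi\le0$ is plurisubharmonic on $\prod D_j$ and $\phi\le-1$ on $\prod E_j$, then $\phi(z)\le-\min_j\vartheta_{E_j,D_j}(z_j)$.

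**Lemma 4.** Fix the reference (6) and $A>1$. Let $G$ be entire, with $|G(z)|\le e^{|z|^2/2}$ on $\mathbb C^6$ and $|G|\le e^{-\ell^A}$ on $\Gamma_{\mathbb C}(e^{-\ell})$. Then, uniformly in $G$ as $\ell\to\infty$,

$$\|G\|_{\mathcal X}\le\exp\big(-\ell^{\,A-\frac56(1-\lambda)-o(1)}\big).$$

*Proof.* Let the ball $|z|\le R_0$ contain $\mathcal X$ and the range of $\Phi$. After division by a fixed constant, $|G|\le1$ for $|z|\le2R_0$. We may assume $G\not\equiv0$.

Put $V=\ell^A$ and choose $n$ with $k_n^6\le\ell^{1-\lambda}<k_{n+1}^6$. Write $k=k_n$ and $\nu_j=\nu_{n,j}$. Then

$$k=\ell^{(1-\lambda)/6-o(1)},\qquad 8^{n^2}=\ell^{o(1)},\qquad Ve^{-n^4}\to0 .$$

Let $H(s,\xi)=G(\Phi(s-\mathrm i,\xi))$.

*Step 1: complex time.* Let $E\subset\mathbb C$ be the open $ce^{-\ell}$-neighborhood of $\mathcal C$, with $c$ small. For $\xi\in E^5$, choose a nearest $\xi^0\in\mathcal C^5$. On the corresponding set of times in Lemma 3, $\Phi(t,\xi)\in\Gamma_{\mathbb C}(e^{-\ell})$.

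The Green function of $S$ with a pole in $[0,1]$ is at least $c\operatorname{Im}s$ at $s-\mathrm i$, for $s\in B_n$. By (F1) and property 1, $\log|H|\le-cV\operatorname{Im}s$ on $B_n\times E^5$. With $E_0=B_n\cap\{\operatorname{Im}s>d_n/4\}$, this gives

$$\log|H|\le-V'\quad\text{on }E_0\times E^5,\qquad V'=cVd_n=\ell^{A-o(1)}. \tag{7}$$

*Step 2: growth on polydiscs.* Let $\tilde G(w)=G(L_nw)$, and put

$$\psi(\theta)=\log\max_{|w|_\infty\le e^\theta}|\tilde G(w)|,\qquad \Delta=-\psi(0).$$

The function $\psi$ is convex and increasing, and $\psi(1)\le0$ for large $n$. So its slope is at most $2\Delta$ for $\theta\le1/2$. We claim that

$$\Delta\ge\ell^{A-\frac56(1-\lambda)-o(1)}. \tag{8}$$

If $\Delta\ge V'/2$, this is clear, so assume $\Delta<V'/2$. Put $\varrho=16/k$. By (5),

$$\log|H|\le\psi(2\varrho)\quad\text{on }B_n\times(\varrho\mathbb D)^5. \tag{9}$$

*Step 3: reaching a maximum point.* Choose $w^*$ with all $|w_j^*|=e^{-1/k}$ and $\log|\tilde G(w^*)|=\psi(-1/k)$.

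Start with $\theta=d_n$. For $j=1,\dots,6$ in turn, move $\theta$ by at most $\pi/\nu_j$ so that $\nu_j\theta=\arg w_j^*$ modulo $2\pi$. Since $\nu_{j+1}=k\nu_j$, the later moves change each earlier phase by at most $2\pi/k$. Put $s^*=\theta+\mathrm i/(k\nu_6)$. Then $|s^*-d_n|\le7/\nu_1=o(d_n)$. There are also $|\xi_j^*|\le8/k$, with $\xi_6^*=0$, such that $e^{\xi_j^*+\mathrm i\nu_js^*}=w_j^*$ for all $j$.

The slope bound gives $\psi(-1/k+1/V)\le\psi(-1/k)+1$. By Cauchy's estimate, $|\nabla\tilde G|\le CV|\tilde G(w^*)|$ within distance $c/V$ of $w^*$. The error in (5) is $o(1/V)$, so

$$\log|H(s^*,\xi^*)|\ge\psi(-1/k)-\log2. \tag{10}$$

*Step 4: the product property.* Rescaling $B_n$ to a fixed half-disc and applying (F1) gives

$$\vartheta_{E_0,B_n}(s^*)\ge c\operatorname{Im}s^*/d_n\ge\ell^{-(1-\lambda)-o(1)}.$$

Next, convolve the measure of property 2 with the uniform measure on a circle whose radius is half that of the neighborhood $E$. The result has compact support in $E\cap\frac\varrho2\mathbb D$. Its Green potential in $\varrho\mathbb D$ is at least $\log(5/4)$ for $|z|\le\varrho/2$. Everywhere, it is at most

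$$\int_0^{\ell+C}C\log(1/\varrho)\,v^{-\lambda}\,dv=\ell^{1-\lambda+o(1)}.$$

By (F1), the numbers $\vartheta_{E\cap\varrho\mathbb D,\varrho\mathbb D}(\xi_j^*)$ are also at least $\ell^{-(1-\lambda)-o(1)}$.

Apply (F2) to $(\log|H|-\psi(2\varrho))/(V'+\psi(2\varrho))$, using (7) and (9). The denominator is at least $V'-\Delta>V'/2$. Together with (10), this yields

$$\ell^{-(1-\lambda)-o(1)}\,V'\le\psi(2\varrho)-\psi(-1/k)+\log2\le\frac{66\Delta}{k}+\log2 .$$

The left side tends to infinity because $A>1$. Multiplying by $k$ proves (8).

*Step 5: return to $\mathcal X$.* We have $|G|\le e^{-\Delta}$ on the ball of radius $ce^{-n^6}$ about the origin. The function $\log\max_{|z|\le r}|G|$ is convex in $\log r$. Comparing the radii $ce^{-n^6}$, $R_0$ and $2R_0$ gives $\log\|G\|_{\mathcal X}\le-c\Delta/n^6$. Since $n^6=\ell^{o(1)}$, the lemma follows. ∎

### C. Gaussian process as oracle

Let $\hat f_N$ and $\operatorname{var}_N$ be the GP posterior mean and variance, and let $K_N$ be the kernel matrix. Define

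$$\|h\|_N^2=\|h\|_{\mathcal H}^2+\varsigma^{-2}\sum_{i\le N}h(x_i)^2,\qquad \beta_N=B+\sqrt{\log\det(I+\varsigma^{-2}K_N)+2\log\tfrac3{1-\delta}} .$$

Then $\operatorname{var}_N(x)^{1/2}=\sup\{|h(x)|:\|h\|_N\le1\}$. By the self-normalized bound of [12, Ch. 3], under every sampling rule and with probability at least $\delta$,

$$\|(f-\hat f_N)_j\|_N\le\beta_N\qquad\text{for all }N\text{ and }j=1,2,3. \tag{11}$$

Hence $\bar\rho_N=\sqrt3\,\beta_N\max_{\mathcal X}\operatorname{var}_N^{1/2}$ satisfies Assumption 2. For samples in $\mathcal X$, the log-determinant is $O((\log N)^7)$ by [11, Thm. 5], so $\beta_N=N^{o(1)}$.

We update the oracle only when $N$ is a power of two. *Epoch* $m$ consists of the samples $2^m<i\le2^{m+1}$. Given $a\in(0,1)$, put

$$r_m=e^{-m^a},\qquad \eta_m=e^{-m/\sqrt{\log m}} .$$

Choose an $\eta_m$-net of $\Gamma(r_m)$ with $2^{o(m)}$ points. Assign its points cyclically as *targets* to the samples of epoch $m$.

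**Lemma 5.** Fix $\Lambda\ge2$, and suppose that every sample of epoch $m$ lies within $\eta_m$ of its target. If $h=e^{-|x|^2/2}G$ and $\|h\|_{2^{m+1}}\le1$, then

$$|G|+|\nabla G|\le2^{-m/2+o(m)}\quad\text{on }\Gamma_{\mathbb C}(\Lambda r_m),$$

uniformly in $h$ and in the data.

*Proof.* Let $P$ be the Taylor polynomial of $G$ of degree $k=\lceil3m/\log m\rceil$. By (1), on any fixed bounded set the remainder and its gradient are at most $C^k/\sqrt{k!}\le2^{-m}$. By (3) and Cauchy's estimate,

$$|P|+|\nabla P|\le C^kr_m^{-1}\|P\|_{\Gamma(r_m)}\quad\text{on }\Gamma_{\mathbb C}(\Lambda r_m). \tag{12}$$

At least $2^{m-o(m)}$ samples lie within $2\eta_m$ of a maximum point of $|P|$ on $\Gamma(r_m)$. Since $\sum h(x_i)^2\le\varsigma^2$, one of them has $|h(x_i)|\le2^{-m/2+o(m)}$. Therefore

$$\|P\|_{\Gamma(r_m)}\le2^{-m/2+o(m)}+2\eta_mC^kr_m^{-1}\|P\|_{\Gamma(r_m)} .$$

The last coefficient tends to zero, and $C^kr_m^{-1}=2^{o(m)}$. The claim now follows from (12). ∎

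### D. Tracking control

Write the $i$-th target as $x_d(\theta_i)+(w_i,w_i')$, with $\theta_i\in[0,2\pi)$ and $|(w_i,w_i')|_\infty\le r_m$. Sample at $t_i=4\pi i+\theta_i$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. The dithered reference

$$p_r(t)=p_d(t)+\sum_i\chi(t-t_i)\big(w_i+(t-t_i)w_i'\big)$$

passes through every target at its sampling time. Epoch $m$ occupies $[T_m,T_{m+1})$, where $T_m=4\pi2^m+3\pi$, and uses the model $\hat f=\hat f_{2^m}$. Fix $\Lambda\ge2$ such that $|(p_r,\dot p_r)-x_d|_\infty\le(\Lambda-1)r_m$ during epoch $m$.

The feedback follows the backstepping design of [1], with $u,\dot u$ as controller states. Put $F=Reu$ and

$$\hat a=F+g+\hat f(x),\qquad \hat\jmath=\dot F+D\hat f[(\dot p,\hat a)],\qquad \zeta=(p-p_r,\ \dot p-\dot p_r,\ \hat a-\ddot p_r,\ \hat\jmath-p_r^{(3)}).$$

Choose a constant gain $\mathsf K$ that makes the closed-loop matrix $\mathsf A$ of the chain of four integrators Hurwitz. The control law assigns

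$$\ddot F=p_r^{(4)}-\mathsf K\zeta-D^2\hat f[(\dot p,\hat a),(\dot p,\hat a)]-D\hat f[(\hat a,\hat\jmath)]. \tag{13}$$

This is possible whenever $u\ne0$, because

$$R^\top\ddot F=\check\omega^2eu+2\check\omega e\dot u+u\,\dot\omega\times e+\ddot u\,e$$

determines $\ddot u$ and $\dot\omega\perp e$, and hence $\tau$.

**Theorem 2.** Let $\sigma\in[1,6]$ and $a,b\in(0,1)$ satisfy $b+(1-\sigma/6)a<1$. There is a $C^4$-dense set of periodic references of Gevrey order $\sigma$ with the following property.

Let Assumption 1 hold, let the required force $\ddot p_d-g-f(x_d)$ never vanish, and let $m_0$ be sufficiently large. Start at time $T_{m_0}$ with $2^{m_0}$ samples in $\mathcal X$, the last half taken at the targets of epoch $m_0-1$. Suppose that $p-p_d$ and its first three derivatives are initially at most $2^{-m_0/2}$ in norm. Then the GP oracle and the control law (13) attain $(a,b)$.

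*Proof.* Choose $\lambda$ as in Section III-B and $A\in(1,1/a)$ such that

$$a\big(A-\tfrac56(1-\lambda)\big)>b, \tag{14}$$

and take any reference (6). If the control law ever ceases to be defined, let the remaining sample points be arbitrary, so that the loop defines a sampling rule. We work on the event (11).

With $\rho=f-\hat f$, differentiation gives

$$\dot\zeta=\mathsf A\zeta+\Big(0,\ \rho,\ D\hat f[(0,\rho)],\ D^2\hat f[(0,\rho),(\dot p,\hat a)]+D\hat f\big[(\rho,D\hat f[(0,\rho)])\big]\Big).$$

If the earlier samples lie in $\mathcal X$, then $\|\hat f\|_{C^2}\le C(B+\beta_{2^m})=2^{o(m)}$. While $|\zeta|\le1$, the perturbation is then at most $2^{o(m)}|\rho(x)|$.

We prove by induction that, at time $T_m$:

- all earlier samples lie in $\mathcal X$;
- the samples of epoch $m-1$ lie within $\eta_{m-1}$ of their targets;
- $|\zeta(T_m)|\le2^{-m/3}$.

By (11) and Lemma 5, the first two statements imply

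$$|f-\hat f_{2^m}|+|Df-D\hat f_{2^m}|\le2^{-m/2+o(m)}\quad\text{on }\Gamma(\Lambda r_{m-1}). \tag{15}$$

For $m=m_0$, the first two statements hold by hypothesis. By (15), $\zeta$ differs by at most $2^{-m_0/2+o(m_0)}$ from the true error in position and its first three derivatives. This gives the third statement.

Assume the three statements for $m$. As long as $|\zeta|\le\eta_m$, the state lies in $\Gamma(\Lambda r_m)\subset\mathcal X$, and (15) applies. Then $F=\ddot p_d-g-f(x_d)+o(1)$ stays away from zero. Also $\dot F$ is bounded and $e^\top\omega$ is constant, so $u,\dot u,\omega$ are bounded and the solution continues. Variation of constants gives

$$|\zeta(t)|\le Ce^{-c(t-T_m)}2^{-m/3}+2^{-m/2+o(m)}<\eta_m .$$

Hence this estimate holds throughout the epoch, and every new sample is within $\eta_m$ of its target. This gives the first two statements, and thus (15), for $m+1$.

At the end of the epoch, $|\zeta|\le2^{-m/2+o(m)}$. By (15) for both models, the update changes $\zeta$ by at most $2^{-m/2+o(m)}$. The sum is below $2^{-(m+1)/3}$, which completes the induction.

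During epoch $m$, the tracking error is therefore at most $Ce^{-m^a}$. For large $m$, this is less than $\exp(-(\log2^{m+1})^a)$, which proves the first half of (2).

For the second half, let $\|h\|_{2^{m+1}}\le1$ and put $\ell=m^a$. Since $aA<1$, Lemma 5 gives $|G|\le e^{-\ell^A}$ on $\Gamma_{\mathbb C}(e^{-\ell})$ for large $m$. Lemma 4 then bounds $\|h\|_{\mathcal X}$, and hence the posterior variance. As $\beta_{2^{m+1}}$ grows at most polynomially in $m$,

$$\bar\rho_{2^{m+1}}\le\exp\big(-m^{\,a(A-\frac56(1-\lambda))-o(1)}\big).$$

Together with (14), this proves (2). ∎

The two theorems determine how fast a bound of the type in [1] can decrease.

**Corollary 1.** Let $\sigma\in[1,6]$, and let Assumptions 1 and 2 hold. Consider the guarantee that, with probability at least $\delta$ and for all large $N$,

$$\sup_{t\ge t_N}|x(t)-x_d(t)|\le C\bar\rho_N,\qquad \|f-\hat f_N\|_{\mathcal X}\le\bar\rho_N\le e^{-(\log N)^\theta},$$

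where $\theta\in(0,1)$. If $\theta>6/(12-\sigma)$, it is impossible on every periodic reference of Gevrey order $\sigma$. If $\theta<6/(12-\sigma)$, it is achieved on a dense set of such references, under the conditions of Theorem 2.

*Proof.* The guarantee implies that $(\theta',\theta')$ is attained for every $\theta'\in(0,\theta)$. Theorem 1 then gives $\theta(2-\sigma/6)\le1$. Conversely, apply Theorem 2 with $a=b=\theta$ and report the bound $\max\{\bar\rho_N,e^{-(\log N)^\theta}\}$, which still satisfies Assumption 2. ∎

*Remark 2.* Theorem 1 does not limit the tracking error alone, which may be far smaller than the global model error. The exponent $b$ measures what remains certified elsewhere in $\mathcal X$, for instance when the reference is changed.

## IV. Example

Consider a quadrotor on the horizontal circle $p_0(t)=(\cos t,\sin t,0)$, and suppose that the required force does not vanish. The orbit lies in the hyperplane $p_3=0$, so Theorem 1 gives $a+b\le1$.

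Every pair with $a+b<1$ is attained on this circle under the initial conditions of Theorem 2. Indeed, that proof uses the special form of the reference only through Lemma 4. Convexity of the logarithmic maximum on balls about one point of $\Gamma$ gives $\|G\|_{\mathcal X}\le C\exp(-c\ell^{A-1})$ in its place.

The references (6) can be chosen arbitrarily close to the circle in $C^4$, yet they have a larger exponent.

| Reference | Boundary of attainable rates | Critical exponent $\theta$ |
|---|---|---|
| Circle | $a+b=1$ | $1/2$ |
| Best analytic perturbations | $5a+6b=6$ | $6/11$ |
| Best perturbations of Gevrey order $\sigma\le6$ | $(6-\sigma)a+6b=6$ | $6/(12-\sigma)$ |

These statements are asymptotic. We do not claim that the perturbations help at practical sample sizes.

## Conclusion

We have determined the critical trade-off between tracking and certified learning of the whole force field, for the squared exponential kernel and periodic references of Gevrey order between one and six. The lower bound holds for every controller and every oracle that is valid under all sampling rules. With suitable initialization and nonvanishing thrust, a GP oracle and constant feedback gains approach it on a dense set of references. For analytic references, no common bound on both errors can decay like $\exp(-(\log N)^\theta)$ with $\theta>6/11$, and this exponent cannot be lowered. Attainability on the boundary line itself, and the exponent of a typical analytic reference, remain open.
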